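# A low-degree barrier at $s\sqrt N$ observations for networks with influencers and communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SONIC model of Chen, Härdle and Klochkov is a vector autoregression on $N$ nodes with $K$ hidden communities, each responding to at most $s$ influencers. Each entry of a trajectory of length $T$ is observed with probability $p$. Their consistency theorem requires $Tp^2\gtrsim N^{4/5}s^{6/5}\log N$, whatever the value of $K$. We study how far this can be lowered under the same assumptions, ignoring logarithmic factors. For $2\le s\le\sqrt N$ and $K\asymp\sqrt N$, a polynomial-time estimator is consistent once $Tp^2\gg s\sqrt N$. Below this level, no polynomial estimator of polylogarithmic degree has vanishing worst-case mean squared error, for any $2\le K\le N/2$ with $N$ even. More generally, for communities of at least polylogarithmic size, we prove a low-degree lower bound of
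$$\frac NK\ \vee\ \Big(\frac NK\wedge\sqrt N\Big)\big(s\wedge\sqrt N\big)$$
effective observations for community recovery, under any fixed pattern of missing entries. Polynomial-time algorithms attain this bound unless $s\vee N^{1/4}<K<\sqrt N$, where a factor of at most $N^{1/8}$ remains. Exhaustive search needs only $N/K+s$ effective observations.

*JEL codes:* C13, C32, C38, C55

## 1 Introduction

Let $Y_t\in\mathbb R^N$ record the activity of the nodes of a network at time $t$, and suppose that
$$Y_t=\Theta Y_{t-1}+W_t,\qquad t=1,\dots,T.\tag{1.1}$$
When $T$ is smaller than $N$, the operator $\Theta$ can be learned only if it has some structure. In the SONIC model of Chen, Härdle and Klochkov (2022), henceforth CHK, the rows of $\Theta$ take $K$ distinct values, one for each community, and each row has at most $s$ nonzero entries.

CHK prove that a penalised criterion has a local optimum within Frobenius distance of order $K\sqrt{s\log N/(Tp^2)}$ of the truth. Here $p$ is the smallest observation probability. Their theorem needs both $Tp^2\gtrsim (sN/K)\log N$ and $Tp^2\gtrsim K^4s^2\log N$. Even for the most favourable $K$, these force
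$$Tp^2\gtrsim N^{4/5}s^{6/5}\log N.\tag{1.2}$$
They leave open whether such a condition is necessary.

Two lines of work bear on this question. For autoregressions, Dalle and De Castro (2021) prove minimax bounds under sparsity and partial observation. Ruwanpathirana, Tyagi and Wang (2026) treat convex constraints with missing data, and Andreou, Baek and Pipiras (2027) recover groups and a sparse network by mixed integer programming. The guarantees and lower bounds in these papers do not locate a computational threshold.

For independent data, computational barriers are known in sparse canonical correlation analysis (Gao, Ma and Zhou, 2017) and in sparse clustering with two groups (Löffler, Wein and Bandeira, 2022). The closest result is that of Even, Giraud and Verzelen (2025), who consider $K$ Gaussian clusters whose centres share one support of size $s$. If their squared separation is read as $Tp^2K/N$, their barrier at $K=\sqrt N$ and $s\le\sqrt N$ becomes $Tp^2\asymp\sqrt{sN}$. Even (2026) treats mixtures with missing entries and dense centres. Carpentier and Verzelen (2026) construct centres whose low moments cancel.

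Three obstacles prevent a direct use of these bounds.

- The data form one dependent trajectory with gaps, and each node is both a response and a regressor.
- Each community has its own influencers. We show that this moves the barrier from $\sqrt{sN}$ to $s\sqrt N$.
- A common way to hide centres is to pair each with its negative. CHK assume that the centres are uniformly linearly independent, which rules this out.

Our main result, Theorem 2.2, is a lower bound that overcomes these obstacles while respecting all the model assumptions of CHK. It concerns estimators that are polynomials of bounded degree, in the framework of Schramm and Wein (2022). Theorem 2.3 gives polynomial-time algorithms that meet the bound, up to logarithms, outside one explicit range of $(K,s)$. Corollary 2.4 then answers the question about (1.2). Up to logarithms and for $2\le s\le\sqrt N$, the quantity $N^{4/5}s^{6/5}$ can be replaced by $s\sqrt N$, and no $K$ between $2$ and $N/2$ lets low-degree estimators go further.

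The lower bound is unconditional for the stated class of estimators. For general polynomial-time algorithms it is evidence rather than proof. Buhai, Hsieh, Jain and Kothari (2025) show that this kind of evidence has limits.

Section 2 states the model and the results, and Section 3 concludes. Section 4 proves the lower bounds. Appendices A and B analyse the algorithms.

## 2 The SONIC model and its limits

### 2.1 Notation

We write $[N]=\{1,\dots,N\}$, and $e_1,e_2,\dots$ for the coordinate vectors. The symbol $\|\cdot\|$ means the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Constants $c,C>0$ may change from line to line. Throughout, $K\ge2$, $s\le N$, $T\ge3$, and
$$n=N/K.$$

### 2.2 The structure of the operator

Let $C_1,\dots,C_K$ be a partition of $[N]$ with sizes $n_k$. Let $Z$ be the $N\times K$ matrix with columns $z_k=n_k^{-1/2}\mathbf 1_{C_k}$. The following are Assumptions 1–4 of CHK, regrouped.

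**Assumption 1.** We have $Y_t=\sum_{j\ge0}\Theta^jW_{t-j}$ with $\|\Theta\|\le\gamma<1$. The $W_t$ are independent and centred, have a common covariance $S$, and satisfy $\|v^\top W_t\|_{\psi_2}\le L\|v^\top W_t\|_{L_2}$ for all $v$. The covariance $\Sigma=\operatorname{Var}(Y_t)$ satisfies $\|\Sigma\|\le\sigma_{\max}$.

**Assumption 2.** We have $\Theta=ZV^\top$, where each column $v_k$ of $V$ has a support $\Lambda_k$ of size at most $s$. Moreover,
$$V^\top\Sigma V\succeq a_0I_K,\qquad \min_kn_k\ge\alpha\max_kn_k.$$

**Assumption 3.** For every $k$, the nonzero entries of $v_k$ have absolute value at least $\tau_0/\sqrt s$, and $\Sigma_{\Lambda_k,\Lambda_k}\succeq\sigma_{\min}I$. Every row of $\Sigma_{\Lambda_k^c,\Lambda_k}\Sigma_{\Lambda_k,\Lambda_k}^{-1}$ has $\ell_1$-norm at most $1/4$.

The lower bounds use only a subclass. Let $\mathcal G(N,K,s)$ consist of the models with Gaussian innovations and $\Sigma=I$ that satisfy Assumptions 1–3 with
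$$\gamma=\tfrac14,\qquad a_0=\tfrac1{192},\qquad\alpha=\tfrac12,\qquad\tau_0=\tfrac1{20}.$$

### 2.3 Missing observations

Let $\mathcal O\subset[N]\times[T]$ be the set of observed entries, which is known to the statistician. Under *Bernoulli sampling*, each $(i,t)$ belongs to $\mathcal O$ with probability $p_i\ge p$, independently of everything else. Our main theorem allows any fixed $\mathcal O$.

**Definition 2.1.** The *effective number of observations* is
$$m(\mathcal O)=\max_{i,j}\ \#\{t:\ (j,t)\in\mathcal O,\ (i,t+1)\in\mathcal O\}.$$
An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in $(Y_{it})_{(i,t)\in\mathcal O}$. The coefficients may depend on $\mathcal O$ in any way.

A binomial or Poisson variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, and hence
$$\mathbb P(X\ge2\mathbb EX+u)\le e^{-u}.\tag{2.1}$$
Apply this separately to odd and even times. Under Bernoulli sampling with all $p_i=p$, we obtain
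$$\mathbb P\{m(\mathcal O)\le2Tp^2+6\log N\}\ge1-2/N.\tag{2.2}$$

### 2.4 The lower bound

Set
$$m^*=n\ \vee\ (n\wedge\sqrt N)(s\wedge\sqrt N).$$
Let $x_{12}$ be the indicator that nodes 1 and 2 lie in the same community.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Let $N$ be even, $s\ge2$, $D\ge1$ and $n\ge C(D\log N)^2$. Then there is a prior on $\mathcal G(N,K,s)$ such that, for every $T$, every $\mathcal O$ and all estimators $\hat x,\hat\Theta$ of degree $D$,*
$$\mathbb E(\hat x-x_{12})^2\ge(1-\varepsilon)\operatorname{Var}(x_{12}),\qquad 
\mathbb E\|\hat\Theta-\Theta\|_F^2\ge(1-\varepsilon)\,\mathbb E\|\Theta-\mathbb E\Theta\|_F^2,$$
*where*
$$\varepsilon=CD^{12}(\log N)^3\,\frac{m(\mathcal O)}{m^*}.$$
*Under this prior, $\operatorname{Var}(x_{12})\ge1/(4K)$ and $\mathbb E\|\Theta-\mathbb E\Theta\|_F^2\ge K/384$.*

When $\varepsilon$ is small, a polynomial therefore does hardly better than a guess made without data. Since $\|\Theta\|_F^2\le K$, even the relative error stays bounded away from zero.

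**Remark 2.1.** In the prior, most influencers push one community up and another down by the same amount. Their effects cancel in the network average. The resulting random graph on the communities is well connected, so the centres are still well conditioned in all directions but one. A set of known influencers supplies the last direction. Finally, nodes come in twins whose influences have opposite signs. This gives $\Theta^2=0$ and makes the time dependence tractable.

### 2.5 Algorithms and a global consistency result

Let $A=\mathbb EY_tY_{t+1}^\top=\Sigma\Theta^\top$. Two nodes belong to the same community exactly when the corresponding columns of $A$ agree. Our procedures first build a list of test directions. They then compare the estimated columns along these directions on a later stretch of the trajectory.

There are four lists, described in Appendix A. They give the four terms of
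$$\bar m=\min\Big\{ns,\ \ n\sqrt N,\ \ N,\ \ n+N^{3/4}+s\sqrt N+\sqrt{NKs}\Big\}.$$
The procedures know $K$, $s$, $p$ and the constants in the assumptions. They do not know $S$ or the individual $p_i$.

**Theorem 2.3.** *Consider Bernoulli sampling under Assumptions 1 and 2. There is a constant $C$, depending only on the constants in the assumptions, for which the following hold.*

*(a) If $Tp^2\ge C\bar m\log N\log^2T$, a polynomial-time procedure recovers the partition exactly with probability at least $1-1/N$.*

*(b) If $Tp^2\ge C(n+s)\log N\log^2T$, an exhaustive search does the same.*

*(c) Suppose in addition that Assumption 3 holds and $Tp^2\ge Cs^2\log N$. Then either procedure, followed by $K$ linear programs, gives an estimator that with probability at least $1-2/N$ has the support of $\Theta$ and satisfies*
$$\|\hat\Theta-\Theta\|_F\le C\sqrt{\frac{Ks\log N}{Tp^2}}.$$

The bound in (c) is smaller than that of CHK by a factor $\sqrt K$, and it needs no initialisation near the truth. The two theorems compare as follows.

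| Range | $m^*$ | Bound on $\bar m/m^*$ |
|---|---|---|
| $K\ge\sqrt N,\ s\le\sqrt N$ | $sN/K$ | $1$ |
| $K\ge\sqrt N,\ s\ge\sqrt N$ | $N^{3/2}/K$ | $1$ |
| $K\le\sqrt N,\ s\ge\sqrt N$ | $N$ | $1$ |
| $K\le s\vee N^{1/4},\ s\le\sqrt N$ | $N/K\vee s\sqrt N$ | $4$ |
| $s\vee N^{1/4}<K<\sqrt N$ | $N/K\vee s\sqrt N$ | $2N^{1/8}$ |

In the fourth row, each summand in the last term of $\bar m$ is at most $m^*$. In the fifth row, each is at most $m^*K/N^{1/4}$, while $ns\le m^*\sqrt N/K$. The geometric mean of these two bounds gives the last entry.

The first row shows that the condition $Tp^2\gtrsim sN/K$ of CHK cannot be relaxed there for low-degree estimators, apart from logarithms. Part (b) shows that it can be relaxed when computation is unrestricted. Optimising over $K$ gives the counterpart of (1.2).

**Corollary 2.4.** *Consider Bernoulli sampling with all $p_i=p$.*

*(i) Let $s\le\sqrt N$ and $K\asymp\sqrt N$. Under Assumptions 1–3, a polynomial-time estimator satisfies $\|\hat\Theta-\Theta\|_F\to0$ in probability whenever $N\to\infty$ and*
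$$\frac{Tp^2}{s\sqrt N\,\log N\log^2T}\to\infty.$$

*(ii) There is an absolute $c>0$ such that the following holds for all large even $N$, all $2\le K\le N/2$, all $s\ge2$ and all $1\le D\le N^{1/25}$. If*
$$Tp^2\le c\,\frac{s\sqrt N\wedge N}{D^{12}\log^3N},$$
*then every estimator of degree $D$ has $\sup_{\mathcal G(N,K,s)}\mathbb E\|\hat\Theta-\Theta\|_F^2\ge c$.*

Up to logarithms, (1.2) permits $T<N$ only when $s<N^{1/6}$. The corollary extends this range to $s<\sqrt N$ and shows that low-degree estimators stop there.

For example, take $s=N^{1/4}$. Condition (1.2) asks for $N^{11/10}$ effective observations, whereas the threshold of Corollary 2.4 is $N^{3/4}$. With $K\asymp N^{3/8}$, exhaustive search is consistent from $N^{5/8}$ effective observations by Theorem 2.3(b,c).

## 3 Conclusion

For $2\le s\le\sqrt N$, the requirement $N^{4/5}s^{6/5}$ in the SONIC model can be lowered to $s\sqrt N$ in polynomial time. Low-degree estimators cannot improve on this by more than logarithmic factors. The lower bound depends on the missing entries only through the largest number of times that a pair of nodes is seen at consecutive dates.

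Two questions remain. We have not determined the threshold for community recovery when $s\vee N^{1/4}<K<\sqrt N$. Also, our hard instances have innovation covariance $I-\Theta\Theta^\top$, which the assumptions of CHK allow. The theorem does not cover the smaller model in which $S=I$ is known.

## 4 Proof of the main result

We construct the prior, reduce the trajectory to the cumulants of one random matrix, and then bound those cumulants. In this section all constants are absolute. The hypothesis on $n$ lets us assume that $n$ and $N$ exceed any fixed constant.

### 4.1 The prior

**Twins.** Put $M=N/2$, and call nodes $i$ and $i+M$ twins. For an $M\times M$ matrix $B$ with $\|B\|\le1/4$, define
$$\Theta=\frac12\begin{pmatrix}B&-B\\B&-B\end{pmatrix},\qquad W_t\sim\mathcal N(0,I-\Theta\Theta^\top).\tag{4.1}$$
The matrices $\Theta$ and $B$ have the same nonzero singular values. Since $\Theta^2=0$, we have $\Sigma=S+\Theta S\Theta^\top=I$.

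Let $Y^\pm_{it}=(Y_{it}\pm Y_{i+M,t})/\sqrt2$ for $i\in[M]$. These variables are jointly Gaussian with unit variances. Their only other nonzero covariances are
$$\operatorname{Cov}(Y^+_{i,t+1},Y^-_{jt})=B_{ij}.\tag{4.2}$$
The whole trajectory therefore has a covariance matrix with spectrum in $[3/4,5/4]$.

**Parameters.** Let $u=20D\log N$, and let $C_1$ be a large constant. We distinguish two cases.

- In the *main case*, $s\ge C_1u^3$ and $m^*>n$. We set $r=\lfloor s/6\rfloor$ and $m_0=m^*$.
- Otherwise we set $r=1$ and $m_0=n$.

Since $m^*\le ns$, both cases give
$$m^*/(C_1u^3)\le m_0\le N.\tag{4.3}$$
Let $q=1\vee\lfloor K/r\rfloor$. Partition $[K]$ into groups $G_1,\dots,G_q$ of sizes less than $2r$, all of size at least $r$ if $q\ge2$. Put $\rho=r/\{2(M-q)\}$ in the main case and $\rho=0$ otherwise. As $q\le M/2$, we have $\rho\le r/M\le1/3$.

**Influencers.** We define an $M\times K$ matrix $\xi$ with independent rows $\xi_j$. The first $q$ rows, called *anchors*, are deterministic:
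$$\xi_j=\sqrt{r/|G_j|}\;\mathbf 1_{G_j}.$$
The other rows, called *free*, are
$$\xi_j=\sum_{a=1}^{R_j}\big(e_{\phi_{ja}}-e_{\psi_{ja}}\big),\qquad R_j\sim\operatorname{Poisson}(\rho K),$$
where all $\phi_{ja},\psi_{ja}$ are independent and uniform on $[K]$. The property we shall need is that *every row of $\xi$ has a deterministic sum*.

**Communities.** Independently of $\xi$, draw i.i.d. uniform labels $k_1,\dots,k_M\in[K]$. Put nodes $i$ and $i+M$ in community $k_i$, and set
$$B_{ij}=\theta\,\xi_{j,k_i},\qquad\theta^2=\frac1{32nr}.$$
Let $\mathcal E$ be the event on which the following three conditions hold:

- $2n/3\le n_k\le4n/3$ for all $k$;
- each column of $\xi$ has at most $s/2$ nonzero entries;
- $(r/2)I\preceq\xi^\top\xi\preceq3rI$.

The prior is the model (4.1), with the labels and $\xi$ conditioned on $\mathcal E$. We write $\mathbb P_0,\mathbb E_0,\kappa_0$ for probability, expectation and joint cumulant before conditioning, and $\mathbb P,\mathbb E,\kappa$ after it.

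### 4.2 Preliminary lemmata

**Lemma 4.1.** *On $\mathcal E$ the model belongs to $\mathcal G(N,K,s)$. Moreover, $\mathbb P_0(\mathcal E^c)\le N^3e^{-u}$.*

*Proof.* We have $\Theta=ZV^\top$ with $v_k=\tfrac12\theta\sqrt{n_k}\,(\xi_{\cdot k},-\xi_{\cdot k})$. On $\mathcal E$, the eigenvalues of $V^\top V$ lie between $\theta^2nr/6=1/192$ and $2\theta^2nr=1/16$. Nonzero entries of $\xi$ have absolute value at least $1/\sqrt2$. Those of $V$ are therefore at least $(384r)^{-1/2}\ge1/(20\sqrt s)$ in absolute value. The remaining requirements follow from the definition of $\mathcal E$ and from $\Sigma=I$.

By Chernoff's bound, the size condition fails with probability at most $2Ke^{-n/54}\le2Ke^{-u}$. If $\rho=0$, the other two conditions hold surely. So consider the main case.

The number of pairs $(\phi_{ja},\psi_{ja})$ containing a given $k$ is Poisson with mean at most $r$. It exceeds $2r$ with probability at most $e^{-r/3}\le e^{-u}$. Since $2r+1\le s/2$, this handles the sparsity condition.

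Let $\Pi_0=I-\mathbf 1\mathbf 1^\top/K$, and let $\Pi_G$ project onto the vectors that are constant on each group. A free row has $\mathbb E_0\xi_j\xi_j^\top=2\rho\Pi_0$. Hence
$$\mathbb E_0\,\xi^\top\xi=r(\Pi_G+\Pi_0),$$
and this matrix has spectrum in $[r,2r]$. It remains to bound the deviation of $\xi^\top\xi$ by $r/2$.

For a free row, $\|\xi_j\|^2\le2R_j\|\xi_j\|_\infty$, and each $|\xi_{jk}|$ is bounded by a Poisson variable with mean at most one. By (2.1), outside an event of probability $(K+1)e^{-u}$,
$$\|\xi_j\|^2\le b:=2(2\rho K+u)(2+u)\le Cu(r/n+u).$$
Put $X_j=\xi_j\xi_j^\top\mathbf 1\{\|\xi_j\|^2\le b\}$. By Cauchy–Schwarz, this truncation changes the sum of the expectations by at most $CN^4e^{-u/2}\le r/4$ in norm. Also $\|\sum_j\mathbb E_0X_j^2\|\le br$. The matrix Bernstein inequality (Tropp, 2012) gives
$$\mathbb P_0\Big\{\Big\|\sum_{j>q}(X_j-\mathbb E_0X_j)\Big\|>\frac r4\Big\}\le2K\exp\Big(-\frac{(r/4)^2}{2br+br/6}\Big)\le2Ke^{-u}.$$
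The last step uses $r/b\ge c\min(n/u,r/u^2)$ and the lower bounds on $n$ and $r$. A union bound completes the proof. ∎

For a random vector $X$ and a multi-index $\beta$, let $\kappa(x,X_\beta)$ be the joint cumulant of $x$ and of $\beta_a$ copies of each $X_a$. We use Theorem 2.2 of Schramm and Wein (2022) in the following form. Suppose $(x,X)$ has all moments and $G$ is an independent standard Gaussian vector. Then every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E\{f(X+G)-x\}^2\ge\operatorname{Var}(x)-\sum_{1\le|\lambda|\le D}\frac{\kappa(x,X_\lambda)^2}{\lambda!}.\tag{4.4}$$

The next lemma removes both the time index and the missing entries. It applies to any prior on $B$.

**Lemma 4.2.** *Let $x$ be a bounded random variable and $B$ a random matrix with $\|B\|\le1/4$. Given $(x,B)$, let the trajectory follow (4.1). Put*
$$\mathcal K_\ell(x)=\sum_{\beta\in\mathbb N^{M\times M},\ |\beta|=\ell}\kappa(x,B_\beta)^2.$$
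*Then every estimator of degree $D$ satisfies*
$$\mathbb E(\hat x-x)^2\ge\operatorname{Var}(x)-\sum_{1\le\ell\le D/2}\{16\ell^3m(\mathcal O)\}^\ell\,\mathcal K_\ell(x).$$

*Proof.* Reveal both twins whenever one of them is observed. This only enlarges the class of estimators. The data are now $Y^\pm_{it}$ for $(i,t)$ in some set $O\subset[M]\times[T]$. The sets
$$O_{ij}=\{t:(j,t)\in O,\ (i,t+1)\in O\}$$
have sizes $\mu_{ij}\le4m(\mathcal O)$.

Given $B$, the data have covariance $I+\Delta$, where $\Delta$ is described by (4.2) and $\|\Delta\|\le1/4$. After multiplication by $\sqrt2$, they can be written as $X+G$. Here $X$ is conditionally $\mathcal N(0,I+2\Delta)$ and $G$ is an independent standard Gaussian vector. Thus (4.4) applies.

For $y=(y^\pm_{it})_{(i,t)\in O}$, define $\Omega_{ij}(y)=\sum_{t\in O_{ij}}y^+_{i,t+1}y^-_{jt}$. Then
$$\mathbb E[e^{\langle y,X\rangle}\mid x,B]=\exp\{\|y\|^2/2+2\langle B,\Omega(y)\rangle\}.$$
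Consequently, for $y$ near zero,
$$\sum_\lambda\kappa(x,X_\lambda)\frac{y^\lambda}{\lambda!}
=\frac{\mathbb E\,xe^{\langle y,X\rangle}}{\mathbb E\,e^{\langle y,X\rangle}}
=\frac{\mathbb E\,xe^{2\langle B,\Omega\rangle}}{\mathbb E\,e^{2\langle B,\Omega\rangle}}
=\sum_\beta\kappa(x,B_\beta)\frac{(2\Omega)^\beta}{\beta!}.$$
The terms of odd degree in $y$ vanish. The part of degree $2\ell$ is
$$F_\ell(y)=2^\ell\sum_{|\beta|=\ell}\kappa(x,B_\beta)\,\Omega^\beta/\beta!.$$

Now let the coordinates of $y$ be independent standard complex Gaussians. The monomials $y^\lambda$ are then orthogonal with squared norms $\lambda!$, as in the classical Bargmann–Fock space. Hence
$$\sum_{|\lambda|=2\ell}\frac{\kappa(x,X_\lambda)^2}{\lambda!}=\mathbb E|F_\ell(y)|^2.$$

The law of $y$ is unchanged if all $y^+_{i\cdot}$ for one $i$, or all $y^-_{j\cdot}$ for one $j$, are multiplied by a phase. Therefore $\Omega^\beta$ and $\Omega^{\beta'}$ are orthogonal unless $\beta$ and $\beta'$ have the same row and column sums. At most $\ell!$ multi-indices share given sums. By Cauchy–Schwarz,
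$$\mathbb E|F_\ell|^2\le4^\ell\,\ell!\sum_{|\beta|=\ell}\kappa(x,B_\beta)^2\,\mathbb E|\Omega^\beta|^2.$$

Given $y^-$, the variable $\Omega_{ij}$ is complex Gaussian, and its variance has the Gamma distribution with shape $\mu_{ij}$. So
$$\mathbb E|\Omega_{ij}|^{2\ell}=\ell!\,\mu_{ij}(\mu_{ij}+1)\cdots(\mu_{ij}+\ell-1)\le(\ell!)^2\{4m(\mathcal O)\}^\ell.$$
By Hölder's inequality, the same bound holds for $\mathbb E|\Omega^\beta|^2$. Substituting into (4.4) proves the lemma. ∎

We next bound cumulants before conditioning. Conditioning on the labels inside a cumulant is the device of Even, Giraud and Verzelen (2025).

We say that $\xi_{j,k_i}$ has *follower index* $i$ and *influencer index* $j$. The variable $x_{12}=\mathbf 1\{k_1=k_2\}$ has follower indices 1 and 2. Put $\omega_j=|G_j|/K$ for an anchor and $\omega_j=\rho$ for a free row.

**Lemma 4.3.** *Take a list of $\nu\ge2$ variables, each equal to $x_{12}$ or to some $\xi_{j,k_i}$, with repetitions allowed. Let $I$ and $J$ be its sets of follower and influencer indices, and let $\kappa_0$ be its joint cumulant.*

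*(a) If a follower index or a free influencer index occurs in only one member of the list, then $\kappa_0=0$.*

*(b) We always have $|\kappa_0|\le(2\nu^2)^\nu K^{1-|I|}\prod_{j\in J}\omega_j$.*

*Proof.* (a) Suppose the follower index $i$ occurs once. Average that member over $k_i$, holding everything else fixed. The result is $1/K$ for $x_{12}$, and $K^{-1}\sum_k\xi_{jk}$ for $\xi_{j,k_i}$. Both are deterministic. Subtracting this constant does not change the cumulant, and it makes every mixed moment containing that member vanish. Hence $\kappa_0=0$. For a free index $j$, average over $\xi_j$ instead.

(b) If $q=1$, the anchor entries are constants, and a cumulant containing one is zero. We may therefore assume that every anchor entry in the list satisfies $0\le\xi_{j,k_i}\le\mathbf 1\{k_i\in G_j\}$.

The law of total cumulance (Brillinger, 1969) gives
$$\kappa_0=\sum_{\mathcal P}\kappa_0(f_P:P\in\mathcal P).\tag{4.5}$$
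Here $\mathcal P$ runs over the partitions of the list, and $f_P$ is the joint cumulant of the block $P$ given the labels. The variable $x_{12}$ and the anchor entries are functions of the labels, and the free rows are independent. So $\mathcal P$ contributes only if each block is a singleton or consists of entries from a single free row.

For a block from a free row, the compound Poisson formula gives
$$f_P=\rho K\,\mathbb E_{\phi,\psi}\prod_{e\in P}\big(\mathbf 1\{k_{i_e}=\phi\}-\mathbf 1\{k_{i_e}=\psi\}\big)
=\rho\sum_{Q\subseteq P}(-1)^{|Q|}K^{-\iota(Q)}\chi_Q\,\chi_{P\setminus Q}.\tag{4.6}$$
In this formula $i_e$ is the follower index of $e$, and $\chi_Q$ indicates that the labels $k_{i_e}$, $e\in Q$, all agree. We set $\chi_\emptyset=1$. The exponent $\iota(Q)$ is $0$ for $Q\in\{\emptyset,P\}$ and $1$ otherwise.

View a family $\mathcal F$ of blocks as a hypergraph on its follower indices. Let $\operatorname{rk}\mathcal F$ be its number of vertices minus its number of components, and let $J(\mathcal F)$ be its set of influencer indices. We claim that
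$$\mathbb E_0\prod_{P\in\mathcal F}|f_P|\le2^{\sum_{P\in\mathcal F}|P|}\,K^{-\operatorname{rk}\mathcal F}\prod_{j\in J(\mathcal F)}\omega_j.\tag{4.7}$$

To see this, expand the free blocks by (4.6). Consider a term in which $v$ blocks are split into two nonempty parts. It carries a factor $K^{-v}$, and at least one factor $\rho$ for each free index. Each split lowers the rank by at most one. The labels are therefore constant on the components of the split hypergraph with probability at most $K^{v-\operatorname{rk}\mathcal F}$.

Given this event, the labels of the components are independent and uniform. Each anchor $j\in J(\mathcal F)$ requires some component to have its label in $G_j$. The groups are disjoint, so distinct anchors must constrain distinct components, or else the term is zero. These requirements thus hold with probability at most the product of the corresponding $\omega_j$. Summing over the terms proves (4.7).

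If the hypergraph of $\mathcal P$ is disconnected, its term in (4.5) vanishes by independence. Otherwise $\operatorname{rk}\mathcal P=|I|-1$. The rank of $\mathcal F$ is the dimension of the span of the vectors $e_i-e_{i'}$ with $i,i'$ in a common block, so it is subadditive.

Apply the moment formula
$$\kappa_0(f_P:P\in\mathcal P)=\sum_{\mathcal T}(-1)^{|\mathcal T|-1}(|\mathcal T|-1)!\prod_{\mathcal F\in\mathcal T}\mathbb E_0\prod_{P\in\mathcal F}f_P,$$
where $\mathcal T$ runs over the partitions of $\mathcal P$. By (4.7) and subadditivity, each product is at most $2^\nu K^{1-|I|}\prod_{j\in J}\omega_j$ in absolute value. The absolute values of the coefficients sum to at most $\nu^\nu$, and there are at most $\nu^\nu$ choices of $\mathcal P$. ∎

### 4.3 Proof of Theorem 2.2

Let $x$ be either $x_{12}$ or an entry $B_{ij}$. Put $w=1/K$ in the first case and $w=\theta\omega_j$ in the second.

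**Lemma 4.4.** *Under the prior, for $1\le\ell\le D/2$,*
$$\mathcal K_\ell(x)\le(2w^2+N^{-2})\,(C\ell^6/m_0)^\ell.$$

*Proof.* We first work under $\mathbb P_0$, with $\nu=\ell+1$. Call an index *new* if it occurs in $\beta$ but not in $x$. Suppose $\beta$ has $a$ new follower indices, $b$ new free indices and a set $J'$ of new anchors. By Lemma 4.3, the cumulant vanishes unless $a,b\le\ell/2$, and
$$|\kappa_0(x,B_\beta)|\le w\,\theta^\ell(2\nu^2)^\nu K^{-a}\rho^b\prod_{j\in J'}\omega_j.$$

There are at most $M^{a+b}$ choices for the new follower and free indices. Given these and $J'$, there are at most $(\ell+2)^{2\ell}$ choices of $\beta$. Furthermore,
$$\sum_{J'\subset[q]}\prod_{j\in J'}\omega_j^2=\prod_{j\le q}(1+\omega_j^2)\le e.$$
It follows that
$$\sum_{|\beta|=\ell}\kappa_0(x,B_\beta)^2\le w^2(C\ell^6\theta^2)^\ell\max_{0\le a,b\le\ell/2}(M/K^2)^a(M\rho^2)^b.$$

In the main case $M\rho^2\le2r^2/N$, and
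$$\frac1{nr}\Big(1\vee\frac{\sqrt N}K\Big)\Big(1\vee\frac r{\sqrt N}\Big)=\frac1{(n\wedge\sqrt N)(r\wedge\sqrt N)}\le\frac C{m_0}.$$
In the other case $\xi$ is deterministic. Independence of the labels then forces $a=b=0$ for a nonzero cumulant, and $\theta^2\le1/m_0$. In both cases,
$$\sum_{|\beta|=\ell}\kappa_0(x,B_\beta)^2\le w^2(C\ell^6/m_0)^\ell.\tag{4.8}$$

It remains to condition on $\mathcal E$. The variable $x$ and the entries of $B$ are bounded by one on $\mathcal E$. Under $\mathbb P_0$ they have $L_{2\nu}$-norm at most $C\nu$. A product $F$ of $\nu'\le\nu$ of them therefore satisfies
$$|\mathbb EF-\mathbb E_0F|\le\mathbb P_0(\mathcal E^c)+\mathbb E_0|F|\mathbf 1_{\mathcal E^c}\le2(C\nu)^{\nu'}\,\mathbb P_0(\mathcal E^c)^{1/2}.$$
The moment formula for cumulants now yields
$$|\kappa(x,B_\beta)-\kappa_0(x,B_\beta)|\le(C\nu)^{3\nu}\,\mathbb P_0(\mathcal E^c)^{1/2}\le N^{12\ell}\,\mathbb P_0(\mathcal E^c)^{1/2}.$$

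There are at most $N^{2\ell}$ multi-indices, and Lemma 4.1 gives $\mathbb P_0(\mathcal E^c)\le N^{3-40\ell}$. Twice the sum of the squared differences is thus at most $2N^{3-14\ell}\le N^{-2}m_0^{-\ell}$. Together with (4.8), this proves the lemma. ∎

We can now finish the proof. The two risk bounds are trivial if $\varepsilon\ge1$, so assume $\varepsilon<1$. By (4.3), and with the constant in the theorem large enough, the series from Lemmas 4.2 and 4.4 is dominated by a geometric series with ratio at most $1/2$. Hence
$$\mathbb E(\hat x-x)^2\ge\operatorname{Var}(x)-(2w^2+N^{-2})\,\frac{CD^9m(\mathcal O)}{m_0}.\tag{4.9}$$

For $x=x_{12}$, Lemma 4.1 gives $|\mathbb Ex-1/K|\le2N^{-17}$. So $\operatorname{Var}(x)\ge1/(4K)$, while $2w^2+N^{-2}\le3/K^2$. The first bound of the theorem follows from (4.9) and (4.3).

Each $B_{ij}$ appears four times in $\Theta$, with factor $\pm1/2$. It therefore suffices to sum (4.9) over the entries of $B$. The weights satisfy
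$$\sum_{i,j}(2\theta^2\omega_j^2+N^{-2})\le2M\theta^2(1+r)+1\le K.$$
The prior is invariant under permutations of $k_1,\dots,k_M$. Thus $\mathbb EB$ has identical rows, and its rank is at most one. By Lemma 4.1, $B$ has $K$ singular values whose squares are at least $1/192$. Consequently,
$$\|\Theta-\mathbb E\Theta\|_F^2=\|B-\mathbb EB\|_F^2\ge\frac{K-1}{192}\ge\frac K{384}.$$
This gives the second bound. ∎

### 4.4 Proof of Corollary 2.4

Part (i) follows from Theorem 2.3(a,c), because $ns$, $Ks$ and $s^2$ are all $O(s\sqrt N)$.

For (ii), suppose first that $K\le\sqrt N$. Then $m^*\ge s\sqrt N\wedge N$, and $n\ge C(D\log N)^2$ for large $N$. On the event in (2.2) we have $\varepsilon\le1/2$, provided $c$ is small and $N$ is large. Apply Theorem 2.2 conditionally on $\mathcal O$.

For $K>\sqrt N$, a standard argument applies to all estimators. Fix a partition of the twin pairs into $K$ classes whose sizes differ by at most one. Put $r=\lfloor s/2\rfloor\wedge\lfloor M/K\rfloor$, and choose disjoint sets $I_1,\dots,I_K\subset[M]$ of size $r$. For signs $\sigma_j$ and $0<\delta\le1/2$, let
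$$v_k=\sum_{j\in I_k}\frac{1+\delta\sigma_j}{6\sqrt{2r}}\,(e_j-e_{j+M}).$$
These operators have the form (4.1), and the corresponding models belong to $\mathcal G(N,K,s)$.

Flipping one sign changes $\Theta$ by $\delta^2/(9r)$ in squared Frobenius norm, and different flips are orthogonal. Given $\mathcal O$, the data are Gaussian with a covariance whose spectrum lies in $[3/4,5/4]$. The Kullback–Leibler divergence is then at most a constant times the squared Frobenius distance between the covariances. After averaging over $\mathcal O$, the divergence for one flip is at most $CTp^2\delta^2/r$.

Choose $\delta^2=\tfrac14\wedge c'r/(Tp^2)$ with $c'$ small. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the maximal risk below by
$$cK\delta^2\ge c''\Big(K\wedge\frac{Ks\wedge N}{Tp^2}\Big).$$
Since $Ks\wedge N\ge s\sqrt N\wedge N\ge Tp^2$, this is at least $c''$. ∎

## A Proof of Theorem 2.3(a) and (b)

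Constants now depend on those in the assumptions.

### A.1 Deviation bounds

Cut the trajectory into 22 consecutive intervals of length $T'=\lfloor T/22\rfloor$, and keep every second one. Number the retained blocks $0,\dots,10$. Block 0 is used to estimate each $p_i$ by its empirical frequency $\hat p_i$.

Let $\tilde Y_{it}=p_i^{-1}Y_{it}\mathbf 1\{(i,t)\in\mathcal O\}$. On block $b\ge1$, let $\tilde A_b$ be the average of $\tilde Y_t\tilde Y_{t+1}^\top$. Let $\tilde\Sigma_b$ be the average of $\tilde Y_t\tilde Y_t^\top$, with its $i$th diagonal entry multiplied by $p_i$. Define $\hat A_b$ and $\hat\Sigma_b$ in the same way with $\hat p_i$ in place of $p_i$, and put $E_b=\hat A_b-A$.

We use Proposition A.2 of CHK. Let $E$ be $\tilde A_b-A$, or the diagonal or off-diagonal part of $\tilde\Sigma_b-\Sigma$. Under Assumption 1, for fixed orthogonal projectors $P_1,P_2$ of ranks $r_1,r_2$ and any $u\ge1$, with probability at least $1-e^{-u}$,
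$$\|P_1EP_2\|\le C\left(\sqrt{\frac{(r_1\vee r_2)(\log N+u)}{Tp^2}}\ \vee\ \frac{\sqrt{r_1r_2}\,(\log N+u)\log T}{Tp^2}\right).\tag{A.1}$$
This proposition uses the true $p_i$, so it does not require the projectors to be sparse.

**Lemma A.1.** *Let $\eta=C_0\sqrt{\log N/(Tp^2)}$ with $C_0$ large, and suppose $Tp^2\ge C\log N$. Let $F_1,F_2$ be matrices determined by the blocks before $b$, with ranks at most $r_1,r_2$. If $(r_1\wedge r_2)\log N\log^2T\le Tp^2$, then with probability at least $1-N^{-12}$,*
$$\|F_1E_bF_2\|\le\eta\sqrt{r_1\vee r_2}\,\|F_1\|\,\|F_2\|.$$
*The same bound holds for $\hat\Sigma_b-\Sigma$.*

*Proof.* Replace the innovations up to the end of block $b-1$ by independent copies. The resulting version $\tilde A_b'$ has the law of $\tilde A_b$ and is independent of the earlier blocks. Because of the gap between blocks,
$$\mathbb E\|\tilde A_b-\tilde A_b'\|\le CNp^{-2}\gamma^{T'}\le CNT\gamma^{T'}.$$
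By Markov's inequality, the difference is at most $T^{-1/2}$ outside an event of probability $N^{-15}$.

Let $\Psi=\operatorname{diag}(p_i/\hat p_i)$. Chernoff's bound gives $\|\Psi-I\|\le C\sqrt{\log N/(Tp)}$ outside another such event. Now write
$$E_b=\Psi(\tilde A_b'-A)\Psi+\Psi(\tilde A_b-\tilde A_b')\Psi+(\Psi A\Psi-A).$$
Apply (A.1) conditionally to the first term, projecting onto the row space of $F_1\Psi$ and the column space of $\Psi F_2$. The other two terms have norm at most $C\sqrt{\log N/(Tp^2)}$. For $\hat\Sigma_b$, treat the diagonal and off-diagonal parts in the same way. ∎

We use this lemma at most $30N^5$ times, and work on the event that all these bounds hold. Fix a small $\epsilon>0$. The constants $c,C$ below do not depend on it. By enlarging the constant in the theorem, we may assume that $\eta^2\bar m\le\epsilon^7$ in part (a), and that $\eta^2(n+s)\le\epsilon^7$ in part (b). In each application, the smaller rank is either one or at most $C\bar m/\epsilon$, so the rank condition also holds.

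### A.2 Separating lists

Put $H=\Sigma V$ and $\zeta=\eta\sqrt n$. Then $A=HZ^\top$ and $\|H\|\le C$. For $i\in C_k$ and $i'\in C_{k'}$ with $k\ne k'$, define
$$y=\sqrt{n/n_k}\,e_k-\sqrt{n/n_{k'}}\,e_{k'},\qquad h=Hy=\sqrt n\,A(e_i-e_{i'}).$$
We have $c\le\|y\|\le C$ and $\langle Vy,h\rangle\ge a_0\|y\|^2$. The vector $Vy$ is $2s$-sparse, with norm at most $\|y\|$. Hence
$$c\le\|h\|\le C,\qquad\|h\|_\infty\ge c/\sqrt s.\tag{A.2}$$

Consider a list $\mathcal L$ of at most $N^3$ vectors of norm at most one, computed from blocks $0,\dots,8$. Call it *separating* if $\max_{f\in\mathcal L}|f^\top h|>4\zeta$ for every such pair $i,i'$. Given the list, declare $i$ and $i'$ to be in the same community when
$$\max_{f\in\mathcal L}|f^\top\hat A_9(e_i-e_{i'})|\le2\eta.$$
By Lemma A.1, each of these statistics has error at most $2\eta$. A separating list therefore gives exact recovery, and it remains to construct one.

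**The case $\bar m=ns$.** The coordinate vectors form a separating list by (A.2).

**The case $\bar m=n\sqrt N$.** For each pair, put $g=\sqrt n\,\hat A_1(e_i-e_{i'})$, and include $g/\|g\|$ if $g\ne0$. For a pair from different communities,
$$\langle g,h\rangle\ge\|h\|^2-2\zeta\|h\|\ge c,\qquad\zeta\|g\|\le C\zeta+2\zeta^2\sqrt N\le\epsilon.$$
So this list is separating.

### A.3 The two remaining cases

We combine coordinate screening, as in Johnstone and Lu (2009), with slices of a third moment, as in Hsu and Kakade (2013). The term $N^{3/4}$ in $\bar m$ corresponds to a squared separation $K/N^{1/4}$. Carpentier and Verzelen (2026) report that scale, from their earlier work, for a particular prior on Gaussian mixtures.

**Step 1: screening.** If $\bar m=N$, set $J=[N]$. Otherwise define
$$\varrho_j=\|H^\top e_j\|^2,\qquad\hat\varrho_j=e_j^\top\hat A_1\hat A_2^\top e_j,\qquad J=\{j:\hat\varrho_j\ge\epsilon^2/(4s)\}.$$
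Lemma A.1 gives
$$|\hat\varrho_j-\varrho_j|\le\eta\sqrt{\varrho_j}+\eta\big(\sqrt{\varrho_j}+\eta\sqrt N\big)\le\frac{\varrho_j}2+\frac{\epsilon^2}{8s}.$$
Thus $\varrho_j\le\epsilon^2/s$ outside $J$, and $\varrho_j\ge\epsilon^2/(12s)$ on $J$. Since $\sum_j\varrho_j\le CK$, the size $d=|J|$ is at most $CKs/\epsilon^2$. In both cases,
$$d\le\sqrt{Nd}\le C\bar m/\epsilon.$$

**Step 2: projection.** Let $\Pi$ be the coordinate projector onto $J$, and put $\Gamma=\Pi\hat A_3\hat A_4^\top\Pi$. Since $AA^\top=HH^\top$,
$$\|\Gamma-\Pi HH^\top\Pi\|\le\|\Pi E_3A^\top\Pi\|+\|\Pi\hat A_3E_4^\top\Pi\|\le\eta\sqrt d\,(C+\eta\sqrt N)\le\epsilon^2/2.$$
Let $P$ project onto the first $K$ left singular vectors of $\Gamma$, or onto its range if the rank is smaller. Then $P\Pi=P$.

The $(K+1)$st singular value of $\Gamma$ is at most $\epsilon^2/2$. Hence $\|(I-P)\Pi HH^\top\Pi\|\le\epsilon^2$, and so $\|(I-P)\Pi H\|\le\epsilon$. For any $x\in\mathbb R^K$, Step 1 gives $\|(I-\Pi)Hx\|_\infty\le\epsilon\|x\|/\sqrt s$, while $\|Vx\|_1\le\sqrt s\,\|x\|_1$. Taking the inner product of $PHx$ with $Vx$ yields
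$$\|PHx\|\ge a_0\|x\|-2\epsilon\|x\|_1.\tag{A.3}$$

**Step 3: third moments.** For each pair $i,i'$, compute
$$g=\sqrt n\,P\hat A_5(e_i-e_{i'}),\qquad w=\sqrt n\,\hat A_6^\top g,\qquad Q=P\hat A_7\operatorname{diag}(w)\hat A_8^\top P.$$
Add to $\mathcal L$ an orthonormal basis $f_1,\dots,f_N$ of right singular vectors of $Q$. The whole construction takes polynomial time.

Fix a pair from different communities, and put
$$b=H^\top Ph,\qquad\varphi_k=\sqrt{n/n_k}\,b_k,\qquad Q_0=PH\operatorname{diag}(\varphi)H^\top P.$$
Then $\|b\|\le C$ and $\|Q_0\|_F\le C$. By (A.3), $\langle b,y\rangle=\|Ph\|^2\ge c$, so $\|b\|_\infty\ge c$. The vector $x$ with entries $\varphi_kb_k$ therefore has $\|x\|\ge c$ and $\|x\|_1\le C$. A second use of (A.3) gives
$$\|Q_0h\|=\|PHx\|\ge c.\tag{A.4}$$

We next compare $Q$ with $Q_0$. By Lemma A.1,
$$\|g\|\le C+2\zeta\sqrt K,\qquad\|H^\top g-b\|_\infty\le C\zeta,\qquad\|w\|_\infty\le C+\zeta\|g\|\le C(1+\zeta^2\sqrt K).$$
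The average of $w$ over $C_k$ is
$$\bar w_k=\sqrt{n/n_k}\,\{(H^\top g)_k+g^\top E_6z_k\}.$$
Therefore $\|\bar w-\varphi\|_\infty\le C(\zeta+\eta\|g\|)\le C\zeta$. Since $A\operatorname{diag}(w)A^\top=H\operatorname{diag}(\bar w)H^\top$, we get
$$\begin{aligned}
\|Q-Q_0\|&\le C\zeta+\|PE_7\operatorname{diag}(w)A^\top P\|+\|P\hat A_7\operatorname{diag}(w)E_8^\top P\|\\
&\le C\zeta+C\eta\sqrt K\,(1+\eta\sqrt N)(1+\eta^2n\sqrt K)\\
&\le C\big(\zeta+\eta\sqrt K+\eta^2\sqrt{NK}+\eta^3N+\eta^4N^{3/2}\big)\le\epsilon.
\end{aligned}$$
The last inequality holds because $n$, $\sqrt{NK}$ and $N^{3/4}$ are all at most $\bar m$ in the two cases considered.

By Weyl's inequality, each singular value of $Q$ exceeds the corresponding one of $Q_0$ by at most $\epsilon$. Consequently,
$$\|Q_0h\|-\epsilon\|h\|\le\|Qh\|\le\|Q_0\|_F\max_a|f_a^\top h|+\epsilon\|h\|.$$
With (A.4), this gives $\max_a|f_a^\top h|\ge c>4\zeta$. The list is separating, and part (a) follows. ∎

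### A.4 Exhaustive search

Let $\|E\|_*$ be the supremum of $f^\top Ez$ over unit vectors $f$ with at most $2s$ nonzero entries and unit vectors $z$ with at most $2n/\alpha$ nonzero entries. Take $1/4$-nets on each pair of supports. Together they have at most $\exp\{C(n+s)\log N\}$ elements. By (A.1), a union bound and the estimate for $\Psi$, we have $\|\hat A_1-A\|_*\le\epsilon$ with probability at least $1-N^{-12}$.

Search for a model $(\check Z,\check V,\check\Sigma)$ satisfying Assumptions 1 and 2 whose cross-covariance obeys $\|\check A-\hat A_1\|_*\le\epsilon$. The true model qualifies, and any solution has $\|\check A-A\|_*\le2\epsilon$. Let $\mathcal L$ consist of the columns of $\check V$.

For a pair from different communities, put $z=Zy$ and $\check y=\check Z^\top z$. Then $h=Az$, $\check Az=\check\Sigma\check V\check y$ and $\|\check y\|_1\le2/\sqrt\alpha$. The inequality
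$$\langle Vy,\check Az\rangle\ge(a_0-2\epsilon)\|y\|^2$$
implies $\|\check y\|\ge c$. Moreover,
$$\sum_k\check y_k\,\check v_k^\top\check Az=\check y^\top\check V^\top\check\Sigma\check V\check y\ge a_0\|\check y\|^2.$$
So some $k$ has $|\check v_k^\top\check Az|\ge c$. For this $k$ we have $|\check v_k^\top h|\ge c-C\epsilon>4\zeta$. This proves part (b). ∎

## B The Dantzig selector and missing observations

We prove Theorem 2.3(c) on the event that the partition has been recovered. The matrix $\hat\Sigma=\hat\Sigma_{10}$ need not be positive semidefinite. We therefore use the linear program of Candès and Tao (2007):
$$\hat v_k\in\arg\min\big\{\|v\|_1:\ \|\hat\Sigma v-\hat A_{10}z_k\|_\infty\le6\eta\big\},\qquad\hat\Theta=Z\hat V^\top.$$
By Lemma A.1, all entries of $\hat\Sigma-\Sigma$ are at most $\eta$ in absolute value. Since $Az_k=\Sigma v_k$, the lemma also gives $\|\hat\Sigma v_k-\hat A_{10}z_k\|_\infty\le2\eta$. In particular, $v_k$ is feasible.

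Write $\Lambda=\Lambda_k$, $R=\Sigma_{\Lambda^c,\Lambda}\Sigma_{\Lambda,\Lambda}^{-1}$, and let $\hat R$ be the same expression in $\hat\Sigma$. The additional sample size condition makes $s\eta$ small, so $\|\hat\Sigma_{\Lambda,\Lambda}^{-1}\|\le2/\sigma_{\min}$. The identity
$$\hat R-R=\big\{(\hat\Sigma-\Sigma)_{\Lambda^c,\Lambda}-R(\hat\Sigma-\Sigma)_{\Lambda,\Lambda}\big\}\hat\Sigma_{\Lambda,\Lambda}^{-1}$$
shows that each row of $\hat R$ has $\ell_1$-norm at most $1/4+4s\eta/\sigma_{\min}\le1/2$.

Define $v'$, supported on $\Lambda$, by
$$v'_\Lambda=(\hat v_k)_\Lambda+\hat R^\top(\hat v_k)_{\Lambda^c}.$$
Then $\hat\Sigma v'$ and $\hat\Sigma\hat v_k$ agree on $\Lambda$. The entries of $\hat\Sigma(v'-v_k)$ on $\Lambda$ are therefore at most $8\eta$ in absolute value. Its entries on $\Lambda^c$ are obtained from these by applying $\hat R$, so they are at most $4\eta$. It follows that $v'$ is feasible.

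On the other hand,
$$\|v'\|_1\le\|\hat v_k\|_1-\tfrac12\|(\hat v_k)_{\Lambda^c}\|_1.$$
Minimality forces $(\hat v_k)_{\Lambda^c}=0$. Hence $\hat v_k=v'$, and
$$\|\hat v_k-v_k\|\le16\sqrt s\,\eta/\sigma_{\min}<\tau_0/\sqrt s.$$
This gives exact support recovery. Since $Z$ has orthonormal columns, summing the squared errors over $k$ gives the Frobenius bound. ∎
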